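\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\f}{\mathscr{F}}
\newcommand{\g}{\mathscr{G}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}
\allowdisplaybreaks[4]

\title{Mean Field Games with Major and Minor Agents:\\ Strong Coupling and the Parity of the Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study open-loop games with one major and $N$ minor agents, in which unbounded controls act on the volatility of the major agent's noise. Approximate Nash equilibria are known to exist when the agents are weakly coupled. We ask whether they survive strong coupling. Our games have real states and autonomous dynamics which are affine in the control, free of the agent's own state, and bounded in the mean field. Interactions are of scalar form, state costs are convex and Lipschitz, and control costs are strongly convex with Lipschitz derivative. The answer depends on the parity of the control costs at infinity. Suppose one of them behaves like $c_\pm u^2$ as $u\to\pm\infty$, with $c_+\ne c_-$. Then on every horizon there is a game with smooth bounded interactions and weakly monotone minor agents which has no $\epsilon_0$-Nash equilibrium, for a fixed $\epsilon_0>0$ and all large $N$. Full information and public randomization do not help. If instead both control costs are even up to $o(u^2)$, then every game in the class has $\mathcal{O}(N^{-1/2})$-Nash equilibria, with no smallness or monotonicity condition.

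\medskip
\noindent {\bf 2020 MR Subject Classification } 91A16, 49N80, 93E20, 60H30, 55M20
\end{abstract}

\section{Introduction}
Fix $T>0$ and independent real Brownian motions $W^0,\dots,W^N$. Let $\xi^0,\dots,\xi^N$ be square integrable, independent of each other and of the Brownian motions, with $\xi^1,\dots,\xi^N$ identically distributed. A major agent and $N$ minor agents steer the states
\begin{equation}\label{state}
\begin{aligned}
dX^0_t&=b^0(u^0_t,m^N_t)dt+\sigma^0(u^0_t,m^N_t)dW^0_t, & X^0_0&=\xi^0,\\
dX^i_t&=b(u^i_t,m^N_t)dt+\sigma(u^i_t,m^N_t)dW^i_t+\tilde\sigma(u^i_t,m^N_t)dW^0_t, & X^i_0&=\xi^i,
\end{aligned}
\end{equation}
where $m^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}$. Their costs are
\begin{equation}\label{cost}
\begin{aligned}
J_0&=\e\Big[\int_0^T\big(\ell^0(u^0_t)+f^0(X^0_t,m^N_t)\big)dt+g^0(X^0_T,m^N_T)\Big],\\
J_i&=\e\Big[\int_0^T\big(\ell(u^i_t)+f(X^i_t,m^N_t,X^0_t)\big)dt+g(X^i_T,m^N_T,X^0_T)\Big].
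\end{aligned}
\end{equation}
Controls are real, open-loop and square integrable. The control $u^0$ is progressive for the augmented filtration $\f^0$ of $(\xi^0,W^0)$, and $u^i$ for the augmented filtration $\f^i$ of $(\xi^0,W^0,\xi^i,W^i)$.

Mean field games (MFGs) with a major agent go back to M.~Huang \cite{MH}, and nonlinear models were developed by Nourian and Caines \cite{NC} and by Carmona and Zhu \cite{CZ}. The formulation above is taken from Z.~Huang and Tang \cite{HT}, who allow more general coefficients. Its distinctive feature is that every agent controls its exposure to $W^0$, and a minor agent does so with the same control that multiplies its private noise. Under convexity and weak monotonicity, \cite{HT} solves the limiting problem when the coupling is small, and derives $\mathcal{O}(N^{-1/2})$-Nash equilibria from the solution. One expects smallness to matter for uniqueness. It is much less clear that it matters for the existence of approximate equilibria. This raises two questions.
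\begin{itemize}
\item[(I)] Can such a game, with convex costs and bounded interactions, have no approximate Nash equilibria at all?
\item[(II)] If so, which property of the data rules this out at every coupling strength?
\end{itemize}

Consider question (I) first. The usual nonexistence examples are linear-quadratic MFGs (Lacker \cite{L1}; Carmona, Delarue and Lacker \cite{CDL}) and linear forward-backward equations (Fromm and Imkeller \cite[Example 1]{FI}). They rely on a resonance in an unbounded interaction. For bounded interactions the known results point the other way. With uncontrolled volatilities, weak MFG solutions exist under general conditions \cite{CDL} and are limits of approximate Nash equilibria \cite{L2}. With controlled volatilities and a compact control set, Barrasso and Touzi \cite{BT} obtain weak relaxed solutions. Nevertheless the answer to (I) is yes (Theorem~\ref{thm:neg}). An arbitrarily small asymmetry of one control cost, such as $u^2+\theta(u^+)^2$ with $\theta>0$, is enough. The example satisfies all the hypotheses (H1)--(H5) of \cite{HT}, and the horizon is arbitrary.

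The mechanism is that the dispersion of the minor agents records the quadratic variation of their mean. This allows the population to reproduce a map on a ball of $L^2$ which moves every point by a fixed amount. Maps of this kind are classical in metric fixed point theory (Goebel \cite{Go}; Lin and Sternfeld \cite{LS}). Ours borrows from that subject the idea of cutting off a function once its accumulated norm is large. The work lies in realizing such a map by the best responses of a game with terminal interactions.

We turn to question (II). For unbounded volatility controls and nonlinear data, the general existence results known to us use monotonicity, as in Jackson and Tangpi \cite{JT} and Bayraktar and Horikawa \cite{BH}, or monotonicity together with smallness \cite{HT}. Mou, Zhang and Zhou \cite{MZZ} treat volatility control, and separately a major player, on short horizons. We show that in our class it suffices that both control costs be even up to $o(u^2)$ (Theorem~\ref{thm:pos}). For costs with quadratic asymptotes, this condition is therefore necessary and sufficient for all games of the class to have approximate equilibria (Corollary~\ref{cor}).

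As in \cite{CDL}, the proof discretizes the common noise. Here, however, the step sizes are among the unknowns, and are chosen so that no step reveals much information. They are found by a Borsuk--Ulam argument for the automorphism group of a binary tree. This group was used by Gromov \cite{Gr} for waist inequalities, and the method of counting orbits of zeros modulo two follows B\'ar\'any \cite{Ba} and Klartag \cite{Kl}. The return to continuous time uses the Skorokhod embedding and Krylov's mollification of discrete value functions \cite{Kr}.

Section~\ref{sec:main} contains the precise statements. The counterexample is built in Section~\ref{sec:neg}. Approximate solutions of the limiting problem are constructed in Section~\ref{sec:pos}, and are transferred to the finite game in Section~\ref{sec:nash}.

\subsection{Notations}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|u\|^2=\e\int_0^Tu_t^2dt$ for a control. The set of $\f$-progressive $u$ with $\|u\|<\infty$ is $\lr^2_\f$. Conditional laws are written $\lr(\cdot|\cdot)$, and $\mathcal{W}_1$ is the Wasserstein distance of order one on the space $\mathcal{P}_1(\br)$ of laws with a first moment. The letters $c,C$ denote positive constants which may change between occurrences. Other notation introduced in Sections~\ref{sec:neg} and \ref{sec:pos} is local to each section.

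\section{Problems, assumptions and main results}\label{sec:main}
\begin{definition}
A profile $(u^0,\dots,u^N)$ is an $\epsilon$-Nash equilibrium if no agent can lower its cost by more than $\epsilon$ by changing its own control process.
\end{definition}

\begin{problem}\label{P1}
Find $\epsilon_N$-Nash equilibria of \eqref{state}--\eqref{cost} with $\epsilon_N\to0$ as $N\to\infty$.
\end{problem}

In the limiting problem there is one representative minor agent, with data $(\xi,W,\f):=(\xi^1,W^1,\f^1)$. An \emph{environment} is an $\f^0$-progressive process $e=(m,z)$ with values in $\mathcal{P}_1(\br)\times\br$ and bounded first moments. Replacing $m^N$ by $m$ in \eqref{state}--\eqref{cost}, and $X^0$ by $z$ in the minor agent's cost, defines states $X^0,X$ and costs $J_0(u^0|e)$, $J(u|e)$. We call $(e,u^0,u)$ an \emph{$\epsilon$-solution} if $u^0$ and $u$ minimize these costs up to $\epsilon$ over $\lr^2_{\f^0}$ and $\lr^2_\f$, and
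\begin{equation}\label{consistent}
\sup_{t\le T}\e\big[\mathcal{W}_1\big(m_t,\lr(X_t|\f^0_t)\big)+|z_t-X^0_t|\big]\le\epsilon .
\end{equation}
The case $\epsilon=0$ is the limiting problem of \cite{HT}.

\begin{problem}\label{P2}
Find an $\epsilon$-solution for every $\epsilon>0$.
\end{problem}

We work under the following assumptions. None of the constants in them has to be small.

\medskip
\textbf{(A1)} Each $\phi\in\{b^0,\sigma^0,b,\sigma,\tilde\sigma\}$ has the form $\phi(u,m)=\phi_0(m)+\phi_1u$, where $\phi_1$ is a constant and $\phi_0(m)=\int\overline{\phi_0}\,dm$ for a bounded Lipschitz function $\overline{\phi_0}$.

\textbf{(A2)} We have $g(x,m,x^0)=\int\bar g(x,y,x^0)m(dy)$, where $\bar g$ is Lipschitz in all variables and convex in $x$. The functions $f,f^0,g^0$ are given in the same way by Lipschitz kernels $\bar f,\bar f^0,\bar g^0$ which are convex in the agent's own state.

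\textbf{(A3)} The functions $\ell^0$ and $\ell$ are strongly convex and have Lipschitz derivatives.
\medskip

Under (A1)--(A3), replacing the control $0$ by $u$ raises an agent's cost by at least $c\|u\|^2-C$. This holds uniformly in $N$ and in the other controls, and also in every environment. So only controls with $\|u\|\le C$ need to be considered. We shall also refer to the weak monotonicity condition of \cite{HT}: for all $x^0\in\br$ and $Y,Y'\in L^2(\Omega)$,
\begin{equation}\label{mono}
\e\big[\big(g_x(Y',\lr(Y'),x^0)-g_x(Y,\lr(Y),x^0)\big)(Y'-Y)\big]\ge0 .
\end{equation}

Our first result answers question (I).

\begin{theorem}\label{thm:neg}
Let $T>0$ and let $\ell^0,\ell$ satisfy (A3). Suppose that for one of them, denoted $\ell^*$, the limits $c_\pm=\lim_{u\to\pm\infty}\ell^*(u)/u^2$ exist and differ. Then there is a game with these control costs and with
\[
b^0=b=f^0=f=0,\qquad \sigma^0=\sigma=\tilde\sigma=\sigma_*+u,\qquad \xi^0=0,
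\]
where $\sigma_*$ is a constant and $\xi^1$ takes six values, which has the following properties.
\begin{itemize}
\item[(i)] It satisfies (A1), (A2) and \eqref{mono}. Each of $\bar g^0,\bar g$ is the sum of a function of the agent's own state and a bounded function. Both kernels are smooth, with bounded derivatives of every positive order.
\item[(ii)] There are $\epsilon_0>0$ and $N_0$ such that it has no $\epsilon_0$-Nash equilibrium for any $N\ge N_0$.
\item[(iii)] Assertion (ii) persists when the filtrations $\f^i$, $0\le i\le N$, are enlarged to filtrations $\g^i$, provided that $\g^0\subset\g^i\subset\g$ for some filtration $\g$ in which $(W^0,\dots,W^N)$ is a Brownian motion.
\end{itemize}
\end{theorem}

\begin{remark}
Part (iii) covers full information, public randomization, and private randomization by the minor agents. In \cite{HT}, $\xi^0$ has the same law as $\xi^1$. Our law gives mass $1/6$ to the point $0$, so conditioning on $\{\xi^0=0\}$ proves the theorem under that convention too, with $\epsilon_0/6$. By Theorem~\ref{thm:transfer}, the example has no $\epsilon$-solution for small $\epsilon$.
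\end{remark}

For question (II) we add one assumption.

\medskip
\textbf{(E)} As $|u|\to\infty$, $\ \ell^0(u)-\ell^0(-u)=o(u^2)$ and $\ell(u)-\ell(-u)=o(u^2)$.

\begin{theorem}\label{thm:pos}
Assume (A1)--(A3) and (E). Then Problem~\ref{P2} is solvable, and for every $N$ the game \eqref{state}--\eqref{cost} has a $CN^{-1/2}$-Nash equilibrium, with $C$ independent of $N$.
\end{theorem}

Theorem~\ref{thm:pos} follows from Theorems~\ref{thm:limit} and \ref{thm:transfer} with $\epsilon=1/N$. It asserts neither uniqueness nor exact solvability of the limiting problem. It does not contain the theorem of \cite{HT}, which at weak coupling also allows time dependence, terms linear in the state, and quadratic state costs. Together, our two theorems give the following criterion.

\begin{corollary}\label{cor}
Let $T>0$. Let $\ell^0,\ell$ satisfy (A3), and suppose that $\ell^0(u)/u^2$ and $\ell(u)/u^2$ have limits at $+\infty$ and at $-\infty$. Then Problem~\ref{P1} is solvable for all initial laws and all data satisfying (A1)--(A2) if and only if, for each of the two costs, the limits at $+\infty$ and $-\infty$ agree.
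\end{corollary}

\section{Unsolvability of Problem~\ref{P1} for asymmetric costs}\label{sec:neg}
We prove Theorem~\ref{thm:neg} directly for the filtrations in (iii). We speak of \emph{Case 1} if $\ell^*$ is the major agent's cost, and of \emph{Case 2} if it is the minor agents' cost. We use the volatility $v=u+\sigma_*$ as the control, and write $\hat\ell^0(v)=\ell^0(v-\sigma_*)$ and $\hat\ell(v)=\ell(v-\sigma_*)$.

\subsection{A map without approximate fixed points}
Put $k=c_++c_-+2$ and $\lambda(v)=\ell^*(v-\sigma_*)+v^2$. By convexity, $(\ell^*)'(u)/u\to2c_\pm$ as $u\to\pm\infty$. Hence, with $u=v-\sigma_*$,
\[
\lambda'(v)-kv=(c_+-c_-)|u|+o(|u|)-(c_++c_-)\sigma_* ,
\]
where the $o(|u|)$ term is a continuous function of $u$ that does not depend on $\sigma_*$. Fix $\sigma_*$ of large modulus, with sign opposite to that of $c_+-c_-$. Then $|\lambda'(v)-kv|\ge2c_1(1+|v|)$ for some $c_1>0$. So there is $s_0\in(0,1)$ such that
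\begin{equation}\label{gap}
|\lambda'(v)-ke^{-s/2}(\cos x)v|\ge c_1(1+|v|),\qquad v\in\br,\quad |x|\le s_0,\quad 0\le s\le s_0 .
\end{equation}
For $v\in\lr^2_{\g^0}$ define
\begin{equation}\label{sharp}
M_t=\int_0^tv\,dW^0,\qquad S_t=\int_0^tv^2ds,\qquad \zeta=ke^{-S/2}(\cos M)v,\qquad v^\sharp=(\lambda')^{-1}(\zeta).
\end{equation}

\begin{lemma}\label{lem:move}
There are $c_0,C_0>0$, depending only on $(\ell^*,T)$, such that every $v$ satisfies $\int_0^T(\zeta^2+|v^\sharp|^2)dt\le C_0$ a.s.\ and $\|v-v^\sharp\|\ge c_0$.
\end{lemma}
\begin{proof}
We have $\int_0^T\zeta^2dt\le k^2\int_0^Te^{-S}dS\le k^2$, and $(\lambda')^{-1}$ is Lipschitz. This gives the first bound. Let $\tau$ be the minimum of $T$ and the first time at which $|M|\vee S=s_0$. By \eqref{gap} and $\e M_\tau^2=\e S_\tau$,
\[
\|\lambda'(v)-\lambda'(v^\sharp)\|^2\ge c_1^2\,\e[\tau+S_\tau]\ge\tfrac12c_1^2\,\e[\tau+S_\tau+M_\tau^2]\ge\tfrac12c_1^2\min\{T,s_0^2\}.
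\]
Since $\lambda'$ is Lipschitz, the second bound follows.
\end{proof}

We shall design a game in which any approximate equilibrium makes $\|v-v^\sharp\|$ small. For this, $\int_0^T\zeta\,dW^0$ has to be read off the terminal distribution. Let $a=e^{\mathrm{i}\pi/6}$, $\Psi_1=e^{ax-a^2s/2}$ and $\Psi_2=e^{-\bar ax-\bar a^2s/2}$. Then $\Psi_1\Psi_2=e^{\mathrm{i}x-s/2}=-\partial_x\Psi_1\partial_x\Psi_2$. The four real functions
\[
\psi_{1,2}=\tfrac12(\operatorname{Re}\Psi_1\pm\operatorname{Im}\Psi_2),\qquad
\psi_{3,4}=\tfrac12(\operatorname{Im}\Psi_1\pm\operatorname{Re}\Psi_2)
\]
solve $\psi_s+\frac12\psi_{xx}=0$, tend to $0$ as $s\to\infty$ locally uniformly in $x$, and satisfy
\[
-\sum_{j=1}^4(-1)^j\psi_j^2=\sum_{j=1}^4(-1)^j(\partial_x\psi_j)^2=e^{-s/2}\sin x .
\]
Thus $Z^j=\psi_j(M,S)$ is a local martingale, and It\^o's formula for $e^{-S/2}\sin M$ gives
\begin{equation}\label{identity}
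\int_0^T\zeta\,dW^0=k\Big[2e^{-S_T/2}\sin M_T+\sum_{j=1}^4(-1)^j\big((Z^j_T)^2+\langle Z^j\rangle_T\big)\Big].
\end{equation}

\subsection{Construction of the game}
The minor agents form six distant groups. Group $0$ copies the major agent's volatility. Groups $1$--$4$ copy multiples of the volatilities of $Z^1,\dots,Z^4$, so that their second moments give the sum in \eqref{identity}. The response $v^\sharp$ is produced by the major agent in Case 1, and by group $5$ in Case 2.

The parameters are, in their order of choice,
\[
K,\ R\ \text{(large)},\qquad \eta,\ \beta\ \text{(small)},\qquad B,\ \rho,\ A\ \text{(large)}.
\]
Fix a smooth $\vartheta:\br\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put $\vartheta_r(x)=\vartheta(x/r)$ and $\chi_r(x)=x\vartheta_r(x)$, so that $|\chi_r'|\le C$ and $|\chi_r''|\le C/r$. Write $\chi=\chi_{2K}$.

By the Weierstrass theorem, there are polynomials $P_j(x,r)$ with
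\begin{equation}\label{weier}
|P_j(x,e^{-s/2})-\psi_j(x,s)|\le\eta,\qquad |x|\le2K,\quad s\ge0,\quad 1\le j\le4 .
\end{equation}
Let $Q_j(x,y)$ be obtained from $P_j$ by replacing each power $r^n$ with $\cos(\sqrt n\,(y-x))$.

For $0\le j\le5$ let $x_j=5j\rho$ and $I_j=[x_j-2\rho,x_j+2\rho]$. The initial states $\xi^i$, $i\ge1$, are uniform on $\{x_0,\dots,x_5\}$. Define functions of $(y,x^0)$ by
\begin{align*}
\varphi_0&=2\chi(x^0),\qquad\qquad \varphi_j=12\beta\,\vartheta_\rho(y)\,Q_j(\chi(x^0),y)\quad(1\le j\le4),\\
\varphi_5&=6k\Big[2\vartheta_\rho(y)\sin y+\sum_{j=1}^4(-1)^j\chi_R\Big(\psi_j(0,0)+\frac{y-x_j}{\beta}\Big)^2\Big].
\end{align*}
They are bounded and Lipschitz, uniformly in $\rho\ge1$. We fix $\beta$ so small that $\|\chi_\rho'\|_\infty|\partial_y\varphi_j|\le\frac14$ for $1\le j\le4$ and all $\rho\ge1$.

Set $B_j=B$ for $j\le4$, and $B_5=1$. Choose a smooth $h$ such that $h''$ has compact support, $0\le h''\le B$, and $h''=B_j$ on $I_j$. Choose a smooth even convex $w$ which vanishes on $[-K,K]$, such that $w''$ has compact support and is positive for $K<|x|\le4K$. The terminal kernels are
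\begin{align*}
\bar g(x,y,x^0)&=h(x)-\sum_{j=0}^5B_j\,\chi_\rho(x-x_j)\,\varphi_j(y,x^0),\\
\bar g^0(x^0,y)&=Aw(x^0)+B_*\big(\chi(x^0)^2-\chi(x^0)\varphi_*(y)\big).
\end{align*}
Here $B_*=1$ and $\varphi_*=\varphi_5$ in Case 1, while $B_*=B$ and $\varphi_*(y)=12\chi_R(y-x_5)$ in Case 2.

\subsection{Proof of Theorem~\ref{thm:neg}}
\emph{Step 1: the structural conditions.} Smoothness and boundedness are clear. The second term of $\bar g^0$ is convex in $x^0$ outside $\{2K\le|x^0|\le4K\}$. So $\bar g^0$ is convex in $x^0$ for large $A$.

Put $I=I_0\cup\dots\cup I_4$. For large $\rho$,
\[
\bar g_{xx}\ge\tfrac B2\one_I(x)+\tfrac12\one_{I_5}(x),\qquad
|\bar g_{xy}|\le\big(\tfrac B4\one_I(x)+C'\one_{I_5}(x)\big)\one_I(y),
\]
with $C'$ independent of $B$ and $\rho$. In particular (A2) holds. To check \eqref{mono}, let $\Delta=Y'-Y$ and $Y_r=Y+r\Delta$, and put $p=\|\Delta\one_I(Y_r)\|_2$ and $q=\|\Delta\one_{I_5}(Y_r)\|_2$. For $B\ge2C'^2$,
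\[
\frac{d}{dr}\e\big[g_x(Y_r,\lr(Y_r),x^0)\Delta\big]\ge\tfrac B2p^2+\tfrac12q^2-\tfrac B4p^2-C'pq\ge0 .
\]
This proves (i).

From now on, $(v^0,\dots,v^N)$ is an $\epsilon$-Nash equilibrium. The constant $C$ depends only on $(\ell^0,\ell,T)$. The constant $C_K$ may also depend on $K$, and $C_B$ on $(K,R,\eta,\beta,B)$. We write $o(1)$ for a bound which is uniform over equilibria, filtrations and agents, and which tends to $0$, for fixed $(K,R,\eta,\beta)$, in the successive limits
\[
\epsilon+N^{-1}\to0,\qquad A\to\infty,\qquad\rho\to\infty,\qquad B\to\infty .
\]
Put $\Theta_j=\int\varphi_j(y,X^0_T)m^N_T(dy)$ and $\Theta_*=\int\varphi_*\,dm^N_T$.

\medskip
\emph{Step 2: the major agent is almost confined.} Let $\tau$ be the minimum of $T$ and the first time at which $|X^0|=2K$. Put $v=v^0\one_{[0,\tau)}$ and $p=\pp(\tau<T)$, and define $M,S,\zeta,v^\sharp,Z^j$ from this $v$. Then $|M|\le2K$. By Jensen's inequality,
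\[
\e w(X^0_T)\ge\e w(M_T)\ge w(2K)p .
\]
A deviation of the major agent does not change $m^N$. Comparison with the volatility $0$ gives $A\,\e w(X^0_T)\le C_B$, so $p\le C_B/A$. The second term of $\bar g^0$ is $C_B$-Lipschitz in $x^0$, and $v^0=v$ outside an event of probability $p$. Therefore
\[
\epsilon\ge J_0(v^0)-J_0(v)\ge c\|v^0-v\|^2-C_B\sqrt p\,\|v^0-v\| .
\]
It follows that
\begin{equation}\label{confined}
\|X^0_T-M_T\|_2=o(1),\qquad J_0(v)\le\inf J_0+o(1).
\end{equation}

\emph{Step 3: the population computes $\int_0^T\zeta\,dW^0$.} Define the intended volatilities and signals by
\[
\begin{array}{lll}
\hat v^0=v,\quad & \hat v^j=\beta\,\partial_x\psi_j(M,S)\,v\quad(1\le j\le4),\quad & \hat v^5=v^\sharp,\\[3pt]
\hat\Theta_0=2M_T, & \hat\Theta_j=2\beta Z^j_T\quad(1\le j\le4), & \hat\Theta_5=\int_0^T\zeta\,dW^0 .
\end{array}
\]
The martingales $M$ and $Z^j$ are bounded by $C_K$. Together with Lemma~\ref{lem:move}, this bounds each moment of $\Sigma_j=\int_0^T|\hat v^j|^2dt$ in terms of $K$. Put
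\[
Y^{ij}=\int_0^T\hat v^jdW^i,\qquad \hat X^{ij}=x_j+\int_0^T\hat v^jdW^0+Y^{ij},\qquad
\Av_j[a_i]=\frac6N\sum_{i=1}^N\one_{\{\xi^i=x_j\}}a_i .
\]
We use two facts, proved in Lemmas~\ref{lem:track} and \ref{lem:lln} below. First, let $j\le4$, or let $j=5$ in Case 2. Let $\varphi(y,x^0)$ vanish for $y\notin I_j$, and be bounded and Lipschitz uniformly in $(B,\rho,A)$, with Lipschitz constant $L_\varphi$ in $y$. Then
\begin{equation}\label{track}
\Big\|6\int\varphi(y,X^0_T)m^N_T(dy)-\Av_j\big[\varphi(\hat X^{ij},M_T)\big]\Big\|_2\le12L_\varphi\|\Theta_j-\hat\Theta_j\|_2+o(1).
\end{equation}
Second, for fixed $\theta\in\br$, the following hold up to errors $o(1)$ in $L^2$:
\begin{equation}\label{lln}
\Av_j[e^{\mathrm{i}\theta Y^{ij}}]\approx e^{-\theta^2\Sigma_j/2},\qquad \Av_j[Y^{ij}]\approx0,\qquad \Av_j[(Y^{ij})^2]\approx\Sigma_j .
\end{equation}

By \eqref{confined}, $\|\Theta_0-\hat\Theta_0\|_2=o(1)$. Apply \eqref{track} and \eqref{lln} to group $0$, noting that $\vartheta_\rho(\hat X^{i0})=1$ with probability $1-o(1)$. For $1\le j\le4$ we get $\Theta_j\approx2\beta P_j(M_T,e^{-S_T/2})$. Hence \eqref{weier} gives
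\begin{equation}\label{thetaj}
\|\Theta_j-\hat\Theta_j\|_2\le2\beta\eta+o(1),\qquad 1\le j\le4 .
\end{equation}
In the same way, $6\int\vartheta_\rho(y)\sin y\;m^N_T(dy)\approx e^{-S_T/2}\sin M_T$.

Now consider the $j$-th square in $\varphi_5$. Its Lipschitz constant is at most $CR/\beta$, and it is supported in $I_j$ for large $\rho$. By \eqref{track} and \eqref{thetaj}, six times its integral is within $CR\eta+o(1)$ of $\Av_j[\chi_R(Z^j_T+Y^{ij}/\beta)^2]$ in $L^2$. The sixth moment of $Z^j_T+Y^{ij}/\beta$ is at most $C_K$, so removing $\chi_R$ costs $C_K/R$. By \eqref{lln}, the remaining average is $(Z^j_T)^2+\langle Z^j\rangle_T$ up to $o(1)$. Identity \eqref{identity} now yields
\begin{equation}\label{theta5}
\|\Theta_5-\hat\Theta_5\|_2\le\mathcal{E}:=C_K/R+CR\eta+o(1).
\end{equation}

Put $\zeta^*=\zeta$ in Case 1, and $\zeta^*=2v^\sharp$ in Case 2. Then
\begin{equation}\label{thetastar}
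\Big\|\Theta_*-\int_0^T\zeta^*dW^0\Big\|_2\le C\mathcal{E}.
\end{equation}
In Case 1 this is \eqref{theta5}. In Case 2, apply \eqref{track} to group $5$ with $\varphi=\chi_R(\cdot-x_5)$, for which $L_\varphi\le C$. Then remove $\chi_R$ at the cost $C/R$, and use \eqref{lln}.

\medskip
\emph{Step 4: the contradiction.} Let $v^\flat$ be $v^\sharp$, switched off when $|\int_0^\cdot v^\sharp dW^0|$ reaches $K$. By Lemma~\ref{lem:move} and Doob's inequality, $\|v^\flat-v^\sharp\|\le C_0/K$. Consider the functional
\[
\mathcal{I}(v')=\e\Big[\int_0^T\big(\hat\ell^0(v')+B_*|v'|^2\big)dt-B_*\Theta_*\int_0^Tv'dW^0\Big].
\]
We have $J_0(v)\ge\mathcal{I}(v)$ and $J_0(v^\flat)=\mathcal{I}(v^\flat)$. So \eqref{confined} gives $\mathcal{I}(v)\le\mathcal{I}(v^\flat)+o(1)$. By \eqref{thetastar}, the gradient of $\mathcal{I}$ at $v^\flat$ has norm
\[
r\le\|(\hat\ell^0)'(v^\flat)+B_*(2v^\flat-\zeta^*)\|+CB_*\mathcal{E}\le CB_*\big(K^{-1}+\mathcal{E}+o(1)\big).
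\]
The last inequality uses $\lambda'(v^\sharp)=\zeta$ in Case 1, and $1/B=o(1)$ in Case 2. By strong convexity, $\mathcal{I}(v)-\mathcal{I}(v^\flat)\ge B_*\|v-v^\flat\|^2-r\|v-v^\flat\|$. Hence
\[
\|v-v^\sharp\|\le C/K+C_K/R+CR\eta+o(1).
\]
Choose $K$, $R$, $\eta$ in turn so that the first three terms sum to less than $c_0/2$, and fix $\beta$ as above. Then choose $B$, $\rho$, $A$, and finally $\epsilon_0$ and $N_0$, so that the last term is less than $c_0/2$ for $\epsilon\le\epsilon_0$ and $N\ge N_0$. This contradicts Lemma~\ref{lem:move}. \qed

\medskip
Two facts were used in Step 3. We prove them now.

\begin{lemma}\label{lem:track}
Estimate \eqref{track} holds.
\end{lemma}
\begin{proof}
Fix a minor agent $i$. Let $G(x)=g(x,m^N_T,X^0_T)$, with the last two arguments frozen at their equilibrium values. A deviation of agent $i$ moves one atom of $m^N_T$. So $v^i$ minimizes $\e[\int_0^T\hat\ell(v^i)dt+G(X^i_T)]$ up to $\epsilon'=\epsilon+C_B\rho/N$, and we may assume $\epsilon'\le1$. The function $G$ is convex, and
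\begin{equation}\label{Gprime}
\big|G'(x)-h'(x_j)-B_j(x-x_j-\Theta_j)\big|\le C_B|x-x_j|\one_{\{|x-x_j|>\rho\}} .
\end{equation}
Compare $v^i$ with $0$, and bound $G$ below by its tangent at $\xi^i$. Since $\e[h'(\xi^i)(X^i_T-\xi^i)]=0$, this gives $\|v^i\|\le C_B$. In particular $\pp(|X^i_T-\xi^i|>\rho)\le C_B\rho^{-2}$.

Let $E=\{\xi^i=x_j\}$. Let $E'\subset E$ be the event on which $X^i_T$ and $\hat X^{ij}$ are both within $\rho$ of $x_j$, so that $\pp(E\setminus E')\le C_B\rho^{-2}$. Put $d=(v^i-\hat v^j)\one_E$ and $D=(X^i_T-\hat X^{ij})\one_E$. Since $\g^0\subset\g^i$, the agent may switch to $\hat v^j$ on $E$. As $G''=B_j$ within $\rho$ of $x_j$,
\[
\epsilon'\ge\e\int_0^T\hat\ell'(\hat v^j_t)d_t\,dt+c\|d\|^2+\e[G'(\hat X^{ij})D]+\tfrac12B_j\|D\one_{E'}\|_2^2 .
\]
Use \eqref{Gprime}, the fourth moment bound on $\hat X^{ij}-x_j$, and the It\^o isometry. Up to an error $C_B/\rho$, the first and third terms on the right sum to
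\[
\e\int_0^Tr^j_td_t\,dt+B_j\e[(\hat\Theta_j-\Theta_j)D].
\]
Here $r^j=\hat\ell'(\hat v^j)$ for $j\le4$, and $r^5=\hat\ell'(v^\sharp)+2v^\sharp-\zeta$, which vanishes in Case 2. Since $\|\hat\Theta_j-\Theta_j\|_4+\|D\|_2\le C_B$, the event $E\setminus E'$ contributes at most $C_B\rho^{-1/2}$ to the last expectation. Therefore
\[
\tfrac12B_j\|D\one_{E'}\|_2^2\le\epsilon'+C\|r^j\|^2+C_B\rho^{-1/2}+B_j\|\Theta_j-\hat\Theta_j\|_2\|D\one_{E'}\|_2 .
\]
In all the cases considered, $\|r^j\|^2/B_j=o(1)$. Thus $\|D\one_{E'}\|_2\le2\|\Theta_j-\hat\Theta_j\|_2+o(1)$.

An agent of another group lies in $I_j$ with probability $o(1)$, and $\varphi$ is bounded. With \eqref{confined} we obtain
\[
\|\varphi(X^i_T,X^0_T)-\one_E\,\varphi(\hat X^{ij},M_T)\|_2\le2L_\varphi\|\Theta_j-\hat\Theta_j\|_2+o(1).
\]
Multiply by $6/N$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:lln}
The three relations \eqref{lln} hold.
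\end{lemma}
\begin{proof}
Regard $Y^{ij}$ and $\Sigma_j$ as processes in the upper limit of integration. Note that $\Av_j[1]\to1$ in every $L^p$. Stochastic integrals against distinct $W^i$ are orthogonal. So the martingales $\Av_j[Y^{ij}]$ and $\Av_j[(Y^{ij})^2-\Sigma_j]$ have $L^2$ norm $\mathcal{O}(N^{-1/2})$, which gives the last two relations.

For the same reason, $\mathcal{A}=\Av_j[e^{\mathrm{i}\theta Y^{ij}}]$ satisfies $d\mathcal{A}=-\frac12\theta^2\mathcal{A}\,d\Sigma_j+d\mathcal{N}$, where $\mathcal{N}_0=0$ and $\|\sup_t|\mathcal{N}_t|\|_2=\mathcal{O}(N^{-1/2})$. Variation of constants and an integration by parts give $|\mathcal{A}_T-\mathcal{A}_0e^{-\theta^2\Sigma_j/2}|\le2\sup_t|\mathcal{N}_t|$.
\end{proof}

\section{Solvability of Problem~\ref{P2} for asymptotically even costs}\label{sec:pos}
The aim of this section is the following result.

\begin{theorem}\label{thm:limit}
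Under (A1)--(A3) and (E), an $\epsilon$-solution exists for every $\epsilon>0$.
\end{theorem}

We begin with some reductions. Changing $\xi^0$ merely translates $X^0$, and the state costs are Lipschitz. So we may replace $\xi^0$ by a nearby finitely valued function of $\xi^0$, and argue conditionally on each value. We therefore take the major agent's initial state to be constant. Subtracting terms which the agent cannot influence, we assume $\ell(0)=f(0,e)=g(0,e)=0$, and likewise for the major agent. We continue the Brownian motions to $[0,\infty)$. Definitions and estimates are written for the minor agent. They apply to the major agent with $(b^0,0,\sigma^0)$ in place of $(b,\sigma,\tilde\sigma)$.

The parameters are $\eta\in(0,1\wedge T)$, $\Lambda>T$, $\kappa\in(0,1)$ with $\kappa^2\Lambda\le\eta/2$, and an integer $n$. Put $R=1/\eta$ and $\delta=\sqrt{\Lambda/n}$. In this section $C$ depends only on the data, and $K$ may also depend on $\eta$. We write $o(1)$ for a bound which tends to $0$ in the successive limits
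\[
n\to\infty,\qquad\kappa\to0,\qquad\Lambda\to\infty,\qquad\eta\to0 .
\]

\subsection{A game on a binary tree}
Let $\mathcal{X}$ be a finite grid of $[-R,R]$ which contains $\pm R$ and has mesh at most $\eta$. Let $\mathbb{K}=\mathcal{P}(\mathcal{X})\times[-R,R]$, a compact convex subset of a Euclidean space. Define $\Pi(m,z)\in\mathbb{K}$ by clipping to $[-R,R]$ and then splitting mass linearly between neighbouring grid points. This moves $(m,z)$ by at most $\eta(1+\int y^2m(dy)+z^2)$ in the distance $\mathcal{W}_1+|\cdot|$.

The nodes of the tree are the words $\nu\in\{-1,1\}^k$, $0\le k\le n$. The unknowns are a point $e_\nu=(m_\nu,z_\nu)\in\mathbb{K}$ at every node, and a number $r_\nu\in\br$ at every inner node. They determine a clock and signed step sizes:
\[
t_\emptyset=0,\qquad a_\nu=\operatorname{sgn}(r_\nu)\min\big\{|r_\nu|,\delta^{-1}\sqrt{T-\eta-t_\nu}\big\},\qquad t_{\nu\pm}=t_\nu+\delta^2a_\nu^2 .
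\]
A step stands for an increment $\pm\delta a_\nu$ of $W^0$, and a control $v$ on the tree stands for $a_\nu u$. Define
\[
\ell_a(v)=a^2\ell(v/a)\quad(|a|\ge\kappa),\qquad
\ell_a=\frac{\kappa+a}{2\kappa}\ell_\kappa+\frac{\kappa-a}{2\kappa}\ell_{-\kappa}\quad(|a|<\kappa).
\]
Then $\ell_a(v)$ is continuous in $(a,v)$, strongly convex in $v$ uniformly in $(a,\kappa)$, and $\ell_{-a}(-v)=\ell_a(v)$. Put $\alpha_\nu=a_\nu$ if $|a_\nu|\ge\kappa$, and $\alpha_\nu=\kappa$ otherwise. Along every branch, $\sum\delta^2\alpha_\nu^2\le T-\eta/2$. Moreover
\begin{equation}\label{ella}
\ell_{a_\nu}(v)\ge cv^2-C\alpha_\nu^2,\qquad|\ell_{a_\nu}'(v)|\le C(|\alpha_\nu|+|v|).
\end{equation}

Let $\omega$ be a fair sign and $\gamma$ an independent standard normal variable. From the node $\nu$ the game moves to $\nu\omega$, and the state moves by
\[
\Delta_\nu(v)=\delta^2\beta_\nu(v)+\delta s_\nu(v)\gamma+\delta\tilde s_\nu(v)\omega,
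\]
where
\[
\beta_\nu(v)=a_\nu^2b_0(m_\nu)+a_\nu b_1v,\qquad s_\nu(v)=a_\nu\sigma_0(m_\nu)+\sigma_1v,\qquad\tilde s_\nu(v)=a_\nu\tilde\sigma_0(m_\nu)+\tilde\sigma_1v .
\]
The value functions are $V_\nu=g(\cdot,e_\nu)$ at the leaves and, at the inner nodes,
\begin{equation}\label{DP}
V_\nu(x)=\min_v\big\{\delta^2\ell_{a_\nu}(v)+\delta^2a_\nu^2f(x,e_\nu)+\e V_{\nu\omega}(x+\Delta_\nu(v))\big\}.
\end{equation}
By backward induction, $V_\nu$ is convex and $C$-Lipschitz, the minimizer is unique, and both are continuous in $(x,r,e)$.

Let $(\omega_k,\gamma_k)$ be independent copies of $(\omega,\gamma)$, and let $\nu_k=\omega_0\cdots\omega_{k-1}$. We abbreviate $a_{\nu_k}$ to $a_k$, and similarly for other quantities attached to nodes. Let $(v_k)$ be the optimal control and $(Y_k)$ the optimal state, with $Y_0=\xi$. For a control $w$ on the tree put $\|w\|^2=\e\sum_k\delta^2w_k^2$. The maximal displacement of the corresponding state has second moment at most $C(1+\|w\|^2)$. With \eqref{ella} and comparison with $w=0$, this gives
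\begin{equation}\label{apriori}
|V_\nu(x)|\le C(1+|x|),\qquad\|v\|^2+\e\max_kY_k^2\le C .
\end{equation}
The major agent's optimal state at $\nu$ is a number $Y^0_\nu$. Put $\mu_\nu=\lr(Y_k|\nu_k=\nu)$ and $\Phi_\nu(r,e)=\Pi(\mu_\nu,Y^0_\nu)$. The information revealed at $\nu$ is measured by
\[
d_\nu(r,e)=\int_{-R-2}^{R+2}\big(|V_{\nu+}-V_{\nu-}|^2+|V^0_{\nu+}-V^0_{\nu-}|^2\big)dx,
\]
where $V^0$ is the major agent's value function. Both $\Phi$ and $d$ are continuous.

\begin{lemma}\label{lem:BU}
There is $(r,e)$ such that $e=\Phi(r,e)$ and $r_\nu^2+\delta^{-2}d_\nu(r,e)=1$ at every inner node.
\end{lemma}
\begin{proof}
Extend $\Phi$ and $d$ to the ambient Euclidean space, by composing with the nearest point projection onto $\mathbb{K}$ at each node. For $\lambda\in[0,1]$ let
\[
H_\lambda(r,e)=\Big(\big(r_\nu^2+\lambda\delta^{-2}d_\nu(r,e)-1\big)_\nu,\ e-\lambda\Phi(r,e)\Big).
\]
The source and the target have equal dimension. The set of $(\lambda,r,e)$ with $H_\lambda(r,e)=0$ is compact.

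Let $G$ be the automorphism group of the rooted tree. It has $2^{2^n-1}$ elements. An element $\pi$ is described by the signs $\iota_\pi(\nu)$ for which $\pi(\nu\omega)=\pi(\nu)(\iota_\pi(\nu)\omega)$. Let $G$ act on the target by permuting the nodes, and on the source by
\[
(\pi r)_{\pi\nu}=\iota_\pi(\nu)r_\nu,\qquad(\pi e)_{\pi\nu}=e_\nu .
\]
The cost and the increment of a step are unchanged when $(a,v,\gamma,\omega)$ all change sign. Hence $\pi$ simply permutes $V,V^0,\mu,Y^0$, and $H_\lambda$ is equivariant.

We claim that $G$ acts freely on the zeros. Suppose that $\pi\ne\mathrm{id}$ fixes $(r,e)$, and take a shortest $\nu$ with $\iota_\pi(\nu)=-1$. Then $\pi$ fixes $\nu$ and exchanges its children. So $r_\nu=0$ and $d_\nu=0$, and the $\nu$-th component of $H_\lambda$ equals $-1$. This proves the claim.

Let $\mathcal{O}$ be the open set on which $G$ acts freely. The maps $H_\lambda$ define a homotopy of sections of a vector bundle over the manifold $\mathcal{O}/G$. The rank equals the dimension of the base, and the zero set of the homotopy is compact. So the intersection number with the zero section, modulo $2$, does not depend on $\lambda$.

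The zeros of $H_0$ are the $2^{2^n-1}$ points with $e=0$ and $r_\nu=\pm1$. They are nondegenerate and, by freeness, form one orbit. The intersection number is therefore $1$, and $H_1$ has a zero.
\end{proof}

Fix such a pair $(r,e)$. Then $|\alpha_\nu|\le1$ and $d_\nu\le\delta^2$. Steps which reveal information are short, so we must check that the clock still runs to the end.

\begin{lemma}\label{lem:clock}
We have $\pp(t_n<T-\eta)=o(1)$.
\end{lemma}
\begin{proof}
Since $t_n=(T-\eta)\wedge(\Lambda-\sum_kd_k)$, it suffices to bound $\pp(\sum_kd_k>\Lambda-T)$. Let $Z_k$ be the state started from $0$ with zero control. By \eqref{DP}, for every $x$ the process
\[
\Gamma_k=V_k(x+Z_k)+\sum_{i<k}\delta^2a_i^2f(x+Z_i,e_i)
\]
is a submartingale. By \eqref{apriori}, $\Gamma^*=\max_k|\Gamma_k|$ satisfies $\|\Gamma^*\|_2\le C(1+|x|)$. Its compensator $A$ obeys
\[
\e A_n^2\le2\e\sum_k(A_{k+1}-A_k)(\Gamma_n-\Gamma_k)\le4\e[A_n\Gamma^*].
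\]
So the martingale part of $\Gamma$ also has $L^2$ norm at most $C(1+|x|)$. The conditional covariance of its $k$-th increment with $\omega_k$ is $\frac12(V_{\nu_k+}-V_{\nu_k-})(x+Z_k)$, up to an error $C\delta|a_k|$. Consequently
\[
\e\sum_k|V_{\nu_k+}-V_{\nu_k-}|^2(x+Z_k)\le C(1+x^2).
\]
Integrate over $|x|\le2R+2$. On $\{\max_k|Z_k|\le R\}$, the integral dominates this agent's contribution to $\sum_kd_k$. Treating both agents in this way, we get $\pp(\sum_kd_k>\Lambda-T)\le CR^{-2}+CR^3/(\Lambda-T)=o(1)$.
\end{proof}

A superscript $\eta$ will denote convolution in $x$ with a smooth probability density supported in $[-\eta,\eta]$. Put
\[
U_\nu=V_\nu^\eta,\qquad\bar U_\nu=\frac{U_{\nu+}+U_{\nu-}}2,\qquad D_\nu=\frac{U_{\nu+}-U_{\nu-}}{2\delta}.
\]
The first three derivatives of $U_\nu$ are bounded by $K$. Because $d_\nu\le\delta^2$, the functions $D_\nu,D_\nu',D_\nu''$ are bounded by $K$ on $[-R-1,R+1]$. Define
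\[
h_\nu(x,v)=\ell_{a_\nu}(v)+a_\nu^2f^\eta(x,e_\nu)+\bar U_\nu'(x)\beta_\nu(v)+\tfrac12\bar U_\nu''(x)\big(s_\nu(v)^2+\tilde s_\nu(v)^2\big)+D_\nu'(x)\tilde s_\nu(v).
\]
Since $\bar U_\nu''\ge0$, this is uniformly strongly convex in $v$. On $[-R,R]$, its minimizer $v^*_\nu(x)$ and its minimum $h^*_\nu(x)$ are therefore bounded by $K$ and $K$-Lipschitz.

\begin{lemma}\label{lem:smooth}
For large $n$,
\begin{gather}
U_\nu(x)\le\bar U_\nu(x)+\delta^2h^*_\nu(x)+K\delta^3,\qquad|x|\le R,\label{sub}\\
\e\sum_k\delta^2|v_k-v^*_k(Y_k)|^2\one_{\{|Y_k|\le R\}}\le C\eta+K\Lambda\delta .\label{close}
\end{gather}
\end{lemma}
\begin{proof}
Let
\[
q_\nu(x,v)=\ell_{a_\nu}(v)+a_\nu^2f^\eta(x,e_\nu)+\delta^{-2}\big(\e U_{\nu\omega}(x+\Delta_\nu(v))-\bar U_\nu(x)\big).
\]
The increment $\Delta_\nu$ does not depend on $x$. So mollifying the inequality in \eqref{DP} shows that $\mathcal{R}_\nu:=\bar U_\nu+\delta^2q_\nu-U_\nu$ is nonnegative for all $(x,v)$.

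Write $U_{\nu\omega}=\bar U_\nu+\delta\omega D_\nu$, and expand $\bar U_\nu$ to second order and $D_\nu$ to first order. This gives $|q_\nu-h_\nu|\le K\delta$ for $|x|\le R$ and $|v-v^*_\nu(x)|\le1$. On the event $\{|\Delta_\nu|>1\}$ we use here the global bound $|D_\nu''|\le K/\delta$ and $\e\Delta_\nu^4\le K\delta^4$. Taking $v=v^*_\nu(x)$ proves \eqref{sub}.

Both $q_\nu$ and $h_\nu$ are uniformly strongly convex in $v$, so their minimizers differ by at most $K\sqrt\delta$. Since $\mathcal{R}_\nu\ge0$, it follows that
\[
\mathcal{R}_\nu(x,v)\ge c\delta^2|v-v^*_\nu(x)|^2-K\delta^3,\qquad|x|\le R .
\]
The sum $\e\sum_k\mathcal{R}_k(Y_k,v_k)$ telescopes to the cost of $(v_k)$, computed with $(f^\eta,g^\eta)$, minus $\e U_\emptyset(\xi)$. By optimality of $(v_k)$ this is at most $C\eta$, and \eqref{close} follows.
\end{proof}

\subsection{Return to continuous time}
We embed the tree in $W^0$. Set $\tau_0=0$ and, recursively,
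\[
\tau_{k+1}=\inf\{t>\tau_k:|W^0_t-W^0_{\tau_k}|=\delta|\alpha_k|\},\qquad
\omega_k=\frac{W^0_{\tau_{k+1}}-W^0_{\tau_k}}{\delta\alpha_k},\qquad
\theta_k=\frac{\tau_{k+1}-\tau_k}{\delta^2\alpha_k^2}.
\]
The pair $(\omega_k,\theta_k)$ is independent of $\f_{\tau_k}$. It is distributed as the exit point and exit time of a Brownian motion from $(-1,1)$. In particular $\e\theta_k=1$. Thus $\tau_n-\sum_k\delta^2\alpha_k^2$ has second moment at most $C\Lambda\delta^2$, and Lemma~\ref{lem:clock} gives
\begin{equation}\label{horizon}
\pp(\tau_n>T)+\|T-\tau_n\|_2=o(1).
\end{equation}
Let $k(t)=\max\{k\le n:\tau_k\le t\}$. Our environment is $e_t=e_{\nu_{k(t)}}$.

Let $\mathcal{S}$ be the union of the intervals $[\tau_k,\tau_{k+1})$ on which $|a_k|<\kappa$. Its expected length is at most $\kappa^2\Lambda$. By (E), for each $\epsilon'>0$ we have $|\ell(u)-\ell(-u)|\le\epsilon'u^2+C_{\epsilon'}$. Hence
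\begin{equation}\label{parity}
\e\int_{\mathcal{S}}|\ell(u_t)-\ell(-u_t)|dt=o(1),\quad\text{uniformly over $u$ with }\e\int_0^\infty u_t^2dt\le C .
\end{equation}
This is the only use of (E).

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:lower} below, $\inf_uJ(u|e)\ge\e V_\emptyset(\xi)-o(1)$. Lemma~\ref{lem:upper} provides a control whose cost is at most $\e V_\emptyset(\xi)+o(1)$. Let $X$ be its state. Since $\lr(X_t|\f^0_t)=\lr(X_t|\f^0_\infty)$, the same lemma gives
\[
\sup_{t\le T}\e\,\mathcal{W}_1\big(\lr(X_t|\f^0_t),\mu_{k(t)}\big)=o(1).
\]
For the major agent, the two lemmas likewise give an $o(1)$-optimal control with $\sup_{t\le T}\e|X^0_t-Y^0_{k(t)}|=o(1)$. Finally $e_k=\Pi(\mu_k,Y^0_k)$, and by \eqref{apriori} the map $\Pi$ contributes an error of at most $C\eta$ to \eqref{consistent}. Choosing $\eta,\Lambda,\kappa,n$ in this order makes the total error smaller than $\epsilon$.
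\end{proof}

We now supply the two lemmas.

\begin{lemma}\label{lem:lower}
Uniformly over controls with $\|u\|\le C$, we have $J(u|e)\ge\e V_\emptyset(\xi)-o(1)$.
\end{lemma}
\begin{proof}
The state satisfies $\e\sup_{t\le T}X_t^2\le C$. Let $\varsigma=T\wedge\tau_n\wedge\inf\{t:|X_t|\ge R\}$. Put $\mathcal{U}_0=U_\emptyset$ and
\[
\mathcal{U}_t=\bar U_k+\alpha_k^{-1}(W^0_t-W^0_{\tau_k})D_k,\qquad\tau_k<t\le\tau_{k+1}.
\]
This is a convex combination of $U_{\nu_k\pm}$, and it runs from $\bar U_k$ to $U_{k+1}$. On $[-R,R]$, its first two derivatives in $x$ are within $K\delta$ of those of $\bar U_k$.

Let $\mathcal{D}_t$ be the drift of $\mathcal{U}_t(X_t)$ inside a step, for $t<\varsigma$. It\^o's formula produces the cross term $\alpha_k^{-1}D_k'(X_t)\tilde\sigma(u_t,m_t)$ besides the usual ones. Comparing term by term with $h_k$, we obtain
\begin{align*}
\mathcal{D}_t+\ell(u_t)+f^\eta(X_t,e_t)\ge{}&\alpha_k^{-2}h_k(X_t,\alpha_ku_t)-K\delta(1+u_t^2)\\
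&-\one_{\mathcal{S}}(t)\big[K(\kappa^{-1}+|u_t|)+|\ell(u_t)-\ell(-u_t)|\big].
\end{align*}
The last line accounts for $a_k\ne\alpha_k$ on $\mathcal{S}$. By \eqref{parity}, the error terms have expected integral at most $K(\delta+\kappa\Lambda+\kappa\sqrt\Lambda)+o(1)=o(1)$.

Now use $h_k\ge h_k^*$, and apply \eqref{sub} at the beginning of each step. Since $\e[\tau_{k+1}-\tau_k|\f_{\tau_k}]=\delta^2\alpha_k^2$,
\begin{align*}
&\e\Big[\int_0^\varsigma\big(\ell(u_t)+f^\eta(X_t,e_t)\big)dt+\mathcal{U}_\varsigma(X_\varsigma)\Big]-\e U_\emptyset(\xi)\\
&\qquad\ge\e\sum_{k:\,\tau_k<\varsigma}\alpha_k^{-2}\Big[\int_{\tau_k}^{\tau_{k+1}\wedge\varsigma}h^*_k(X_t)dt-(\tau_{k+1}-\tau_k)h^*_k(X_{\tau_k})\Big]-o(1).
\end{align*}
At most one step is incomplete, and its missing part contributes at most $K\delta^2\e\max_k\theta_k\le K\delta\sqrt\Lambda$. The expected squared oscillations of $X$ over the steps, within $[0,T]$, sum to at most $C$. By the Cauchy--Schwarz inequality, $\e\int_0^\varsigma|X_t-X_{\tau_{k(t)}}|dt\le C\delta\sqrt\Lambda$. So the right side is at least $-K\kappa^{-2}\delta\sqrt\Lambda-o(1)=-o(1)$.

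It remains to pass from $\varsigma$ to $T$. By \eqref{horizon}, the event $\Omega_0=\{\varsigma=\tau_n\}$ has probability $1-o(1)$. Its complement costs only $o(1)$, because $\ell\ge-C$ and $|f|+|g|+|\mathcal{U}_t|\le C(1+|x|)$. On $\Omega_0$, the environment is constant after $\varsigma$, and $\mathcal{U}_\varsigma=g^\eta(\cdot,e_T)$. There, convexity gives $g(X_T,e_T)\ge g(X_\varsigma,e_T)+p(X_T-X_\varsigma)$ with a bounded $\f_\varsigma$-measurable $p$. The martingale part of $X_T-X_\varsigma$ drops out in expectation. Its drift part and the running cost after $\varsigma$ contribute at least $-C(\e|T-\tau_n|)^{1/2}=-o(1)$. Removing the mollification costs $C\eta$.
\end{proof}

The difficulty in the upper bound is that the durations $\theta_k$ belong to the common noise, and they affect the variance of the private noise. We remove their influence by freezing the control's dependence on the state over blocks of steps.

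\begin{lemma}\label{lem:upper}
The variables $(\gamma_k)$ can be realized so that $\lr(Y_k|\f^0_\infty)=\mu_k$ for all $k$, and so that some $u\in\lr^2_\f$, with state $X$, satisfies
\[
\e\sup_{t\le T}|X_t-Y_{k(t)}|=o(1),\qquad J(u|e)\le\e V_\emptyset(\xi)+o(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: freezing on the tree.} Divide the steps into consecutive blocks of length $\lceil1/\delta\rceil$; the last may be shorter. Let $\underline k$ be the first index in the block of $k$. Let $\varrho$ be the first index with $|Y_\varrho|>R$, and $\varrho=\infty$ if there is none. Define
\[
w_k=v^*_k(Y_{\underline k})\one_{\{\underline k<\varrho\}},\qquad\text{so that }|w_k|\le K .
\]
The expected squared oscillations of $Y$ over the blocks sum to at most $C$. Hence $\e\sum_k\delta^2|Y_k-Y_{\underline k}|^2\le C\delta$. The indices with $\underline k<\varrho\le k$ lie in a single block. So \eqref{close} gives
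\begin{equation}\label{wv}
\|w-v\one_{\{\cdot<\varrho\}}\|=o(1).
\end{equation}
Let $Y'$ be the state on the tree driven by $w$. Since $\pp(\varrho\le n)\le CR^{-2}$, estimates \eqref{apriori} and \eqref{wv} give $\e\max_k|Y'_k-Y_k|=o(1)$. With \eqref{ella} they also give
\begin{equation}\label{wcost}
\e\sum_k\delta^2\ell_{a_k}(w_k)\le\e\sum_k\delta^2\ell_{a_k}(v_k)+o(1).
\end{equation}

\emph{Step 2: coupling.} Given $\f^0_\infty$ and $\xi$, the variables
\[
\gamma^\circ_k=(W_{\tau_{k+1}}-W_{\tau_k})/(\delta\alpha_k\sqrt{\theta_k})
\]
are independent standard normals. We build $(\gamma_k)$ one block at a time. Suppose that $Y$ is known up to the first index $j$ of a block, and is $\f_{\tau_j}$-measurable. For $k$ in this block, $w_k$ and $\mathsf{s}_k:=s_k(w_k)$ are then defined and $\f_{\tau_k}$-measurable. Consider the vectors $\mathsf{s}=(\mathsf{s}_k)$ and $\mathsf{s}^\circ=(\mathsf{s}_k\sqrt{\theta_k})$, indexed by the block. Let $O$ be the reflection taking the direction of $\mathsf{s}^\circ$ to that of $\mathsf{s}$; take the identity if the directions agree or the vectors vanish. Put $\gamma=O\gamma^\circ$ on the block, and continue $Y$ with this noise.

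The matrix $O$ depends only on $W^0$, $\xi$ and earlier blocks. So the $\gamma_k$ are independent standard normals, independent of $\f^0_\infty$ and $\xi$. Thus $(Y,v,w)$ has the same law as on the tree, and $\lr(Y_k|\f^0_\infty)=\mu_k$.

Given $\f^0_\infty$, $\xi$ and the earlier blocks, the difference $\delta(\mathsf{s}^\circ\cdot\gamma^\circ-\mathsf{s}\cdot\gamma)$ is a centred normal variable. Its second moment is
\[
\delta^2\e(|\mathsf{s}^\circ|-|\mathsf{s}|)^2\le\delta^2\e\Big|\sum_k\mathsf{s}_k^2(\theta_k-1)\Big|\le K\delta^{3/2}.
\]
There are $\mathcal{O}(\Lambda/\delta)$ blocks. By Doob's inequality, the partial sums of these differences are uniformly $o(1)$ in $L^2$.

\emph{Step 3: the control.} Put $u_t=w_k/\alpha_k$ on $[\tau_k,\tau_{k+1})$, and $u_t=0$ after $\tau_n$. This process is progressive, and $\e\int_0^\infty u_t^2dt=\|w\|^2$. With coefficients evaluated at $m_k$,
\[
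X_{\tau_{k+1}}-X_{\tau_k}=\delta^2\theta_k(\alpha_k^2b_0+\alpha_kb_1w_k)+\delta\sqrt{\theta_k}\gamma_k^\circ(\alpha_k\sigma_0+\sigma_1w_k)+\delta\omega_k(\alpha_k\tilde\sigma_0+\tilde\sigma_1w_k).
\]
We compare the partial sums with those of $Y'$, uniformly and in $L^2$. Replacing $\alpha_k$ by $a_k$ costs $K\kappa(\Lambda+\sqrt\Lambda)$. Replacing $\theta_k$ by $1$ in the first term costs $K\delta\sqrt\Lambda$. Step 2 handles the second term at the ends of the blocks. Inside a block, the oscillations of $X$ and $Y'$ have fourth moments at most $K\kappa^{-4}\delta^2$, so their maximum over all blocks is $o(1)$. After $\tau_n$ we use \eqref{horizon}. Together with Step 1, this proves $\e\sup_{t\le T}|X_t-Y_{k(t)}|=o(1)$.

For the control cost, \eqref{horizon}, \eqref{parity} and $\ell\ge-C$ give
\[
\e\int_0^T\ell(u_t)dt\le\e\sum_k\delta^2\alpha_k^2\ell(w_k/\alpha_k)+o(1)\le\e\sum_k\delta^2\ell_{a_k}(w_k)+o(1).
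\]
In the state costs we may replace $X_t$ by $Y_{k(t)}$, and then $T$ by $\tau_n$, at the price $o(1)$. Since $\theta_k$ is independent of $(Y_k,\nu_k)$, the result is $\e[\sum_k\delta^2\alpha_k^2f(Y_k,e_k)+g(Y_n,e_n)]$. Replacing $\alpha_k^2$ by $a_k^2$ costs $C\kappa^2\Lambda$. Now \eqref{wcost} completes the proof.
\end{proof}

\section{Solvability of Problem~\ref{P1} for asymptotically even costs}\label{sec:nash}
The last step is the usual propagation of chaos argument, as in \cite[Section 4]{HT}. We include it because the constant must not depend on the approximate solution. Assumption (E) is not needed here.

\begin{theorem}\label{thm:transfer}
Assume (A1)--(A3), and let $(e,u^0,u)$ be an $\epsilon$-solution with $\epsilon\le1$. Let $u^i$ be obtained from $u$ by substituting $(\xi^i,W^i)$ for $(\xi,W)$. Then $(u^0,\dots,u^N)$ is a $C(\sqrt\epsilon+N^{-1/2})$-Nash equilibrium, where $C$ depends only on the data.
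\end{theorem}
\begin{proof}
We have $\|u^0\|+\|u\|\le C$. Fix $0\le i\le N$, and let agent $i$ use any control $u'$ with $\|u'\|\le C$, possibly $u^i$ itself. Let $X^{j,N}$ be the resulting states in the finite game. Let $\check X^j$ be the states which the same controls produce in the environment $e$. All these states have bounded second moments.

Put $\mu_t=\lr(X_t|\f^0_t)$. Given $\f^i_T$, the variables $\check X^j_t$ with $1\le j\le N$ and $j\ne i$ are independent with law $\mu_t$. So every $\f^i_T$-measurable random function $\varphi$ with Lipschitz constant at most $C$ satisfies
\begin{equation}\label{poc}
\Big\|\frac1N\sum_{j=1}^N\varphi(\check X^j_t)-\int\varphi\,d\mu_t\Big\|_2\le\frac C{\sqrt N}.
\end{equation}
Since $\overline{\phi_0}$ is bounded and Lipschitz, \eqref{consistent} gives $\e|\phi_0(\mu_t)-\phi_0(m_t)|^2\le C\epsilon$. The controls cancel in $X^{j,N}-\check X^j$. Applying \eqref{poc} to $\overline{\phi_0}$ and using Gronwall's inequality, we get
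\[
\max_{0\le j\le N}\ \sup_{t\le T}\|X^{j,N}_t-\check X^j_t\|_2\le C(\sqrt\epsilon+N^{-1/2}).
\]
Next apply \eqref{poc} to the cost kernels, for example to $\varphi=\bar g(\check X^i_T,\cdot,z_T)$, and use \eqref{consistent} once more. The cost of agent $i$ is then within $C(\sqrt\epsilon+N^{-1/2})$ of $J(u'|e)$ if $i\ge1$, and of $J_0(u'|e)$ if $i=0$. Since $u^i$ is $\epsilon$-optimal in the environment $e$, the theorem follows.
\end{proof}

\end{document}
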